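\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\st}{\le_{\mathrm{st}}}
\DeclareMathOperator{\val}{val}

\title{On the Control of Population Processes with Adjustable\\ Time-Varying Rates over Exponentially Long Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a fixed horizon $T$, the optimal cost of a density-dependent population process with Lipschitz time-varying rates converges to that of its limiting dynamical system. We let $T$ grow with the population size $n$. We assume finitely many jump types, a compact convex state space, an interior initial state, rates and costs that are continuous and almost periodic in time, and a controller who can adjust every rate by up to a margin $r$. For all but countably many $r>0$, the two optimal costs differ by $o(1+T)$ uniformly over $T\le e^{o(n)}$. For each $\theta>0$ and all but countably many $r>0$, the optimal cost per unit time over horizons $e^{\theta n+o(n)}$ also converges, though not always to the deterministic value. For periodic data we identify this limit through periodic orbits selected by an explicit energy. No Lipschitz or stability condition is used. Examples show that the zero margin and the exceptional margins must be excluded, and that the range $e^{o(n)}$ cannot be enlarged.
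\end{abstract}

\section{Introduction}
Density-dependent Markov processes describe epidemics, competing species, chemical reactions and large networks. Since the work of Kurtz \cite[Chapter 11]{EK}, they have been studied through the differential equation that they follow when the population size $n$ is large. Lu, Squillante and Wu \cite[Theorem 2.2]{LSW}, building on Gast, Gaujal and Le Boudec \cite{GGL}, carried this approximation over to optimal control with time-varying rates. For a Lipschitz drift and a fixed horizon $T$, their theorem states that the optimal cost $J_n(T)$ converges to the optimal cost $J(T)$ of the limiting system.

Later work has made the fixed-horizon theory quantitative. Cecchin \cite{Cec} obtains the rate $n^{-1/2}$ for finite-state models without convexity, and Munoz \cite{Mun} obtains optimal rates for diffusive models. Long horizons, a question raised at the end of \cite{GGL}, are less well understood. Estimates based on Gronwall's inequality stop at horizons of order $\log n$, and the limits in $n$ and $T$ need not commute \cite{GG}. Convergence of average costs is known in discrete time under a contraction-type bound on the transitions \cite{BK}, and horizon-independent estimates are known for linear-quadratic models \cite{BJ}. With several attractors, rare transitions govern the exponential time scales. These are described in the absence of control by Freidlin and Wentzell \cite{FW}; see \cite{YS} for mean-field particle systems. The closest controlled result that we know is \cite{ABB}, which treats ergodic control of a time-homogeneous small-noise diffusion with finitely many hyperbolic equilibria and a quadratic control cost.

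Our objective is to extend the theorem of \cite{LSW} to every exponential time scale, with no assumption on the attractors. Some further hypothesis is unavoidable, since $J_n(T)/T$ can oscillate in $n$ as soon as $T/\log n\to\infty$. We suppose that the controller may move each scaled transition rate by at most a margin $r$, which can be arbitrarily small. In an epidemic, this means for instance that up to $rn$ infections can be prevented, and up to $rn$ additional patients cured, per unit time. The problem without such adjustments is $r=0$. We also restrict attention to finitely many jump types, a compact convex state space, an interior initial state, and bounded uniformly continuous data. Rates may vanish and boundaries may be absorbing.

We start with arbitrary time variation. Up to a small change of margin, we compare the stochastic problem with the dynamical system over subexponential horizons (Theorem~\ref{thm:sub}). Over exponential horizons, we compare it with a decision process whose number of states does not depend on $n$ (Theorem~\ref{thm:red}). Our main result, Theorem~\ref{thm:main}, concerns almost periodic data. For all but countably many $r>0$, it gives
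\[
\sup_{T\le T_n}\frac{|J_n(T)-J(T)|}{1+T}\longrightarrow0\qquad\text{whenever }\log T_n=o(n).
\]
For each $\theta>0$ and all but countably many $r>0$, it also shows that $J_n(T_n)/T_n$ converges when $n^{-1}\log T_n\to\theta$. For periodic data, the limit is computed from a deterministic selection problem, and it is nearly attained by keeping the population close to a single periodic solution.

Several ideas in the proofs are borrowed. Steering one system along another is the method of control with a guide \cite{KS}, and our way of reading noise in advance resembles the buffers used for delayed feedback in \cite{JGS}. The energy is a form of the graph formulas of \cite[Chapter 6]{FW}, and finite decision processes with rare transitions are classical \cite{AF}. We also use the Tauberian argument of \cite{Zil}, a standard argument on uniformly recurrent words (cf.\ \cite{dLV}), and the ergodic theory of min-plus products (cf.\ \cite{Mer}). The principal new step is the pair of couplings in Theorem~\ref{thm:red}, which survive the large deviations that occur on an exponential horizon.

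Section~\ref{sec:stoch} contains the model and the two comparison theorems. Section~\ref{sec:dyn} contains the selection problem, the main theorem and the examples. Technical lemmas are proved in Appendix~\ref{app:A}, and the classical results that we use are stated in Appendix~\ref{app:B}.

\section{Density-Dependent Stochastic Population Processes}\label{sec:stoch}
We define the two control problems and then prove the comparison theorems. No recurrence in time is assumed in this section.

\subsection{Mathematical Model}
Let $\Omega\subset\R^d$ be compact and convex with nonempty interior, any conserved coordinates having been eliminated. Put $\Omega_n=\Omega\cap n^{-1}\Z^d$. Let $\cL\subset\Z^d\setminus\{0\}$ be a finite set of jumps, $B=\sum_{\ell\in\cL}|\ell|$, and let $U$ be a compact metric space of controls. The nominal rates are $\beta_\ell(t,x,u)\ge0$, for $t\in\R$, $x\in\Omega$, $u\in U$. A jump $\ell$ is \emph{blocked} at $x\in\Omega_n$ if $x+\ell/n\notin\Omega$. As in \cite{LSW}, blocked jumps have nominal rate zero.

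Fix any $\bar r>0$, and let $0\le r\le\bar r$. With $\|\cdot\|$ the maximum norm, an action $(u,\lambda)\in U\times[0,\infty)^{\cL}$ is \emph{$r$-admissible} at $(t,x)$ if
\[
\|\lambda-\beta(t,x,u)\|\le r .
\]
In the $n$th system we also require $\lambda_\ell=0$ for blocked $\ell$. A policy is a predictable process of admissible actions, and it may use auxiliary randomization. The state is $Z_n=z_n+n^{-1}\sum_\ell\ell Y_\ell$, where the counting processes $Y_\ell$ have intensities $n\lambda_\ell(t)$ and no common jumps. We assume that $z_n\in\Omega_n$ converges to an interior point $z$ of $\Omega$. The optimal cost is
\[
J_n^r(T)=\inf\ex\Big[\int_0^Tc_1(t,Z_n(t),u(t),\lambda(t))\,dt+c_2(Z_n(T))\Big].
\]
We write $J^r(T)$ for the infimum of the same cost over measurable $r$-admissible actions in the dynamical system
\begin{equation}\label{eq:ode}
\dot Z=\sum_\ell\ell\lambda_\ell(t),\qquad Z(t)\in\Omega,
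\end{equation}
started at $z$. Both values are nonincreasing in $r$.

Throughout, $\beta$ is bounded and $\bar\lambda\ge\sup\|\beta\|+\bar r+2$ is a fixed integer. The functions $\beta,c_1,c_2$ are bounded and uniformly continuous for $\|\lambda\|\le\bar\lambda$, and we normalize $0\le c_1,c_2\le1/2$. Let $\omega$ be a common increasing concave modulus of continuity in $(t,x,\lambda)$, with distances added and with $\omega(s)\ge s$. Let $d_0$ be the distance from $z$ to $\partial\Omega$. By convexity,
\begin{equation}\label{eq:ball}
x\in\Omega,\quad 0\le\xi\le1,\quad |y-z-(1-\xi)(x-z)|\le\xi d_0\quad\Longrightarrow\quad y\in\Omega .
\end{equation}

\subsection{Mean-Field Limit over Subexponential Horizons}
The margin lets us correct fluctuations as they arise, so that Gronwall's inequality is not needed.

\begin{theorem}\label{thm:sub}
There is a constant $C$ with the following property. Let $n\ge2$, $T\ge0$ and
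\[
\e=C\,\omega\Big(\sqrt{n^{-1}\log(n(1+T))}+|z_n-z|\Big).
\]
If $0\le r\le\bar r-\e$, then
\[
J^{r+\e}(T)\le J^r_n(T)+\e(1+T),\qquad J_n^{r+\e}(T)\le J^r(T)+\e(1+T).
\]
\end{theorem}

\begin{proof}
Let $\Delta$ be the argument of $\omega$. Put $\eta=\sqrt{8n^{-1}\log(n(1+T))}$ and $\xi=(|z_n-z|+B\eta+B/n)/d_0$. The numbers $\eta$, $\xi$ and $1/n$ are $O(\Delta)$. Since $C\Delta\le\bar r$, they are as small as we wish once $C$ is large.

Given an $r$-admissible policy $(u,\lambda)$, let $D_\ell$ solve the linear equation
\[
D_\ell(t)=Y_\ell(t)/n-\int_0^t\lambda_\ell(1+D_\ell)\,ds .
\]
By Lemma~\ref{lem:track}, all $|D_\ell|$ stay below $\eta$ on $[0,T]$, outside an event of probability $O(1/n)$. On each remaining sample path, the nonnegative rates $(1-\xi)\lambda_\ell(1+D_\ell)$ drive \eqref{eq:ode} along
\[
Z=z+(1-\xi)\Big(Z_n-z_n-\sum_\ell\ell D_\ell\Big),
\]
which lies in $\Omega$ by \eqref{eq:ball}. States and rates have changed by $O(\Delta)$. With the same $u$, this trajectory is therefore $(r+\e)$-admissible, and its cost exceeds that of the sample path by at most $\e(1+T)/2$. Taking expectations proves the first inequality.

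Conversely, given an $r$-admissible trajectory $(Z,u,\lambda)$, put $b_\ell=(1-\xi)\lambda_\ell$ and $D_\ell=Y_\ell/n-\int_0^tb_\ell\,ds$. Use $u(t)$ and the rates $b_\ell(t)(1-D_\ell(t-))$ until some $|D_\ell|$ reaches $\eta$, and nominal rates afterwards. Before that time $Z_n=z_n+(1-\xi)(Z-z)+\sum_\ell\ell D_\ell$, so no jump is blocked, by \eqref{eq:ball}. States and rates again differ from $(Z,\lambda)$ by $O(\Delta)$. By Lemma~\ref{lem:track}, the switch occurs by time $T$ with probability $O(1/n)$. This proves the second inequality.
\end{proof}

\subsection{Analysis of Optimal Control over Exponential Horizons}
We next construct a finite model that retains the large deviations. Let
\[
h_\nu(v)=v\log(v/\nu)-v+\nu\qquad(\nu>0,\ v\ge0),
\]
with $h_0(0)=0$ and $h_0(v)=\infty$ for $v>0$.

A \emph{mesh} is a triple $(\delta,\kappa,\tau)$ of reciprocals of positive integers such that $\bar v=\kappa/\tau$ is an integer larger than $\bar\lambda$. It \emph{resolves} $\theta$ if $\tau h_{\bar\lambda}(\bar v)>\theta$. For given $\kappa$, this holds for all small $\tau$. A statement holds for all \emph{fine} meshes if it holds whenever $\delta$ is small enough and $\kappa$ is small enough in terms of $\delta$. Lemma~\ref{lem:order} associates with $\delta$ two positive numbers $\zeta$ and $\chi_0$, with $\delta/\zeta$ an integer. The grids of rates and of fluxes are
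\[
\cR=\delta\Z\cap[0,\bar\lambda],\qquad \cV=\zeta\Z\cap[0,\bar v].
\]

For $\nu\in\cR$, let $P_\nu$ be a Poisson variable of mean $n\tau\nu$ divided by $n\tau$. Let $G_\nu$ take each value $v\in\cV$ with probability proportional to $e^{-n\tau h_\nu(v)}$. To \emph{tilt} $G_\nu$ is to replace $h_\nu$ by $h_\nu+\chi$, where $\chi(\nu)=0$ and $|\chi|\le\chi_0$. By Lemma~\ref{lem:order}, uniformly over tilts, $\pr(G_\nu=\nu)\to1$, and for large $n$
\begin{equation}\label{eq:order}
G_\nu\st(P_{\nu'}-\zeta)^+,\qquad P_\nu\wedge\bar v\st G_{\nu'}\qquad(\nu<\nu'\text{ in }\cR).
\end{equation}
Here $\st$ is stochastic order. Given the Poisson variable, the quantile coupling thus lets us draw the other variable so that the inequality holds surely.

The \emph{finite model} has state space $S=(\Omega\cap(z+\tau\zeta\Z^d))\cup\{\dagger\}$ and starts at $z$. At step $i$ and state $x\ne\dagger$, a vector $\nu\in\cR^{\cL}$ is \emph{available} if the ball of radius $3B\kappa$ about $x$ lies in $\Omega$ and $(u,\nu)$ is $r$-admissible at $(i\tau,x)$ for some $u$. Its cost $g_i^r(x,\nu)$ is the minimum of $c_1(i\tau,x,u,\nu)$ over those $u$, and unavailable vectors have cost $\infty$. The next state is $x+\tau\sum_\ell\ell G_{i,\ell}$, where the fluxes $G_{i,\ell}$ are independent with the laws of $G_{\nu_\ell}$. One may always \emph{quit}, which costs $1$, leads to $\dagger$, and is the only action there.

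Let $W_n^r(T)$ be $\tau$ times the optimal expected cost of the first $\lfloor T/\tau\rfloor$ steps. Let $\widetilde W_n^r(T)\le W_n^r(T)$ be the corresponding value when the controller may also tilt the fluxes at each step.

\begin{theorem}\label{thm:red}
Let $\theta,\e>0$. For every fine mesh that resolves $\theta$, there is $n_0$ such that
\[
W_n^{r+\e}(T)\le J_n^r(T)+\e T+2,\qquad J_n^{r+\e}(T)\le\widetilde W_n^r(T)+\e T+2
\]
for all $n\ge n_0$, $0\le r\le\bar r-\e$ and $0\le T\le e^{\theta n}$.
\end{theorem}

\begin{proof}
Put $N=\lfloor T/\tau\rfloor$. Both couplings use variables $P_{i,\ell}$, $i<N$, each distributed as some $P_\nu$ given the past. Call $P_{i,\ell}>\bar v$ an \emph{overflow}. By Theorem~\ref{thm:cramer}, the probability of any overflow is at most $|\cL|Ne^{-n\tau h_{\bar\lambda}(\bar v)}$. This tends to zero uniformly in $T\le e^{\theta n}$.

\emph{The second inequality.} Fix a policy of the finite model, possibly with tilts. The controller of the $n$th system simulates its state $x_i$ and records
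\[
D_{i,\ell}=\tau\sum_{j<i}(P_{j,\ell}\wedge\bar v-G_{j,\ell}).
\]
Suppose that step $i$ prescribes $\nu$, with cost attained at $u$. On $(i\tau,(i+1)\tau]$, hold $u$ and the constant rates
\begin{equation}\label{eq:rule}
\nu'_\ell=\begin{cases}0,&\nu_\ell=0,\\ \nu_\ell-\delta,&\nu_\ell>0,\ D_{i,\ell}>0,\\ \nu_\ell+\delta,&\nu_\ell>0,\ D_{i,\ell}\le0.\end{cases}
\end{equation}
Let $n\tau P_{i,\ell}$ be the number of jumps of type $\ell$ in this interval. Using \eqref{eq:order} independently for each $\ell$, draw $G_{i,\ell}$ with the prescribed law, in such a way that $G_{i,\ell}\ge P_{i,\ell}\wedge\bar v$ if $D_{i,\ell}>0$ and $G_{i,\ell}\le P_{i,\ell}\wedge\bar v$ otherwise. When the policy quits or a count exceeds $n\kappa$, the real system switches to nominal rates, and the simulation is completed with auxiliary randomness. Then $(x_i)$ has exactly its law in the finite model.

Each increment of $D_{i,\ell}$ has size at most $\kappa$. It is nonpositive when $D_{i,\ell}>0$ and nonnegative otherwise. Hence $|D_{i,\ell}|\le\kappa$. Before the switch we therefore have $|Z_n(t)-x_i|\le|z_n-z|+2B\kappa$ on the $i$th interval, so no jump is blocked when $n$ is large. Put $\mu=\omega(\delta+\tau+3B\kappa)$. The actions are $(r+2\mu)$-admissible, and the running cost is at most $g_i^r(x_i,\nu)+\mu$. After quitting it is at most $1$. The last partial interval and the terminal cost contribute at most $2$. Since $2\mu\le\e$ on fine meshes, the second inequality follows.

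\emph{The first inequality.} Here the finite model must imitate a controller who can react after every jump. Let $\mathcal A=\cR^{\cL}\times(\delta\Z\cap[0,1])$, $A=|\mathcal A|$ and $K=4B(\theta+1)/d_0$. Given $\delta$, choose $\xi>0$ and then $\kappa$ so small that
\begin{equation}\label{eq:choice}
\xi\le\min\{\delta,\tfrac12\},\qquad K\zeta/\xi>\bar\lambda e^K,\qquad A\kappa\le\delta,\qquad (A+4)B\kappa\le\xi d_0/2 .
\end{equation}

\emph{Step 1: finitely many actions.} Say that $a=(\nu,\gamma)\in\mathcal A$ is \emph{near} $(t,x)$, where $x\in\Omega_n$, if $\nu$ vanishes on blocked jumps and some $r$-admissible action $(u,\lambda)$ at $(t,x)$ satisfies
\[
\|\nu-\lambda\|\le\delta,\qquad|\gamma-c_1(t,x,u,\lambda)|\le\delta .
\]
By compactness, the set of such $t$ is closed for fixed $a$ and $x$. Let $V$ solve the Bellman equation of Theorem~\ref{thm:bellman}. Take a minimizing action and round its cost down to the grid. Round each of its unblocked rates down or up, according as $V(t,x+\ell/n)-V(t,x)$ is positive or not. This gives $a=(\nu,\gamma)$ near $(t,x)$ with
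\[
\partial_tV(t,x)+\gamma+n\sum_\ell\nu_\ell\,[V(t,x+\ell/n)-V(t,x)]\le0 .
\]
Let $a(t,x)$ be the first such element of $\mathcal A$, which is measurable in $t$. For $t>T$, take the first near element. Let $X$ be the chain started at $z_n$ with the rates $n\nu(t,x)$. Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
\ex\int_0^T\gamma(t,X(t))\,dt\le J_n^r(T).
\end{equation}

\emph{Step 2: reading the noise in advance.} Give each $a=(\nu,\gamma)$ its own \emph{tape}, consisting of independent Poisson processes $\Pi_{a,\ell}$ of rates $n\nu_\ell$. By the lack of memory of these processes, $X$ can be constructed jump by jump from the time change representation (cf.\ \cite[Chapter 6]{EK})
\[
X(t)=z_n+\frac1n\sum_{a,\ell}\ell\,\Pi_{a,\ell}(\Lambda_a(t)),\qquad\Lambda_a(t)=\int_0^t\mathbf 1\{a(s,X(s))=a\}\,ds .
\]
Cut each tape into segments $(k\tau,(k+1)\tau]$. Such a segment is \emph{opened} at time $\inf\{t:\Lambda_a(t)>k\tau\}$. Number the segments $0,1,\dots$ in order of opening, breaking ties by the order of $\mathcal A$. Let segment $i$ be opened at $t_i$, belong to the tape $(\nu^i,\gamma_i)$, and contain $n\tau P_{i,\ell}$ points of type $\ell$.

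The contents of segments $0,\dots,i-1$ determine $t_i$, $X(t_i)$ and the identity of segment $i$. Indeed, emptying all other segments leaves the construction unchanged until strictly after $t_i$. Given those contents, the $P_{i,\ell}$ are therefore independent with the laws of $P_{\nu^i_\ell}$. The tape of segment $i$ is in use at times decreasing to $t_i$, so $(\nu^i,\gamma_i)$ is near $(t_i,X(t_i))$ by closedness.

At time $t_i$ only segments $0,\dots,i-1$ have been read, and at most one per tape is unfinished. Consequently
\begin{equation}\label{eq:time}
(i-A)\tau\le t_i\le i\tau,\qquad\tau\sum_{j<N}\gamma_j\le\int_0^T\gamma(t,X(t))\,dt+A\tau ,
\end{equation}
and, in the absence of overflow,
\begin{equation}\label{eq:space}
\Big|X(t_i)-z_n-\tau\sum_{j<i}\sum_\ell\ell P_{j,\ell}\Big|\le AB\kappa .
\end{equation}

\emph{Step 3: a policy for the finite model.} We let step $i$ follow segment $i$, contracted towards $z$ so as to avoid the boundary. Now put
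\[
D_{i,\ell}=\tau\sum_{j<i}\big(G_{j,\ell}-(1-\xi)P_{j,\ell}\big).
\]
At step $i$ use the vector $\nu'$ obtained from $\nu^i$ by \eqref{eq:rule}. By \eqref{eq:order}, we can draw its untilted fluxes so that
\[
G_{i,\ell}\le(P_{i,\ell}-\zeta)^+\ \text{ if }D_{i,\ell}>0,\qquad G_{i,\ell}\ge P_{i,\ell}\wedge\bar v\ \text{ otherwise.}
\]
Let $x_i=z+\tau\sum_{j<i}\sum_\ell\ell G_{j,\ell}$. Following these choices, and quitting if $\nu'$ is ever unavailable, is a randomized policy for the finite model with margin $r+\e$.

Let $\psi(p)=p-\min\{p,\zeta\}/\xi$. Suppose there is no overflow. If $D_{i,\ell}\le0$, its next increment lies in $[0,\kappa]$. If $D_{i,\ell}>0$, the increment lies in $[-\kappa,\xi\tau\psi(P_{i,\ell})]$. Looking back to the last step at which $D$ was nonpositive, we get
\[
-\kappa\le D_{i,\ell}\le\kappa+\xi\max_{j\le i}\ \tau\sum_{j\le k<i}\psi(P_{k,\ell}).
\]
Since $\psi(p)\le\max\{-p,\,p-\zeta/\xi\}$, condition \eqref{eq:choice} gives, for $0<\nu\in\cR$ and large $n$,
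\[
\ex e^{Kn\tau\psi(P_\nu)}\le e^{-n\tau\nu(1-e^{-K})}+e^{n\tau(\nu e^K-K\zeta/\xi)}\le1 .
\]
For $\nu=0$ the expectation is $1$. For each starting index $j$, the exponential of $Kn\tau\sum_k\psi(P_{k,\ell})$ is thus a supermartingale. By the maximal inequality, outside a further event of probability at most $|\cL|Ne^{-n(\theta+1)}$, we have
\[
|D_{i,\ell}|\le\kappa+\xi d_0/(4B)\qquad\text{for all }i\le N\text{ and all }\ell .
\]

Off the two exceptional events, \eqref{eq:space} and \eqref{eq:choice} yield, for large $n$,
\[
|x_i-z-(1-\xi)(X(t_i)-z)|\le|z_n-z|+(A+1)B\kappa+\xi d_0/4\le\xi d_0-3B\kappa .
\]
By \eqref{eq:ball}, the ball of radius $3B\kappa$ about $x_i$ lies in $\Omega$. Moreover $|x_i-X(t_i)|+|i\tau-t_i|=O(\delta)$, and $\nu'$ is within $2\delta$ of the rates of an action witnessing nearness at $(t_i,X(t_i))$. If $\delta$ is small, $\nu'$ is therefore available with margin $r+\e$, at cost at most $\gamma_i+\e/2$. The exceptional events contribute $o(T)$ to the expected cost. The first inequality now follows from \eqref{eq:time} and \eqref{eq:dynkin}.
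\end{proof}

\section{Dynamical Systems}\label{sec:dyn}
The finite model still depends on $n$ through its transition probabilities. We now remove this dependence and prove the main theorem.

\subsection{Model}
Fix $\theta\ge0$. A \emph{profile} is a function $\phi:S\to[0,\theta+1]$ with exactly one zero. It records the exponents of a transition law, truncated at $\theta+1$. A \emph{menu} offers at each $x\in S$ a nonempty finite set of pairs $(\phi,g)$, with $g\in[0,1]$. Given a choice of one pair $(\phi_x,g_x)$ at each $x$, the \emph{energy} of a map $f:S\to S$ is
\begin{equation}\label{eq:energy}
E(f)=\sum_{x\in S}\phi_x(f(x))+\theta\cdot\#\{\text{cycles of }f\}.
\end{equation}
The \emph{value} of the menu at $x$ is the least mean of $g$ over the cycle reached from $x$ under $f$. The minimum is over all choices and all maps $f$ that minimize the energy of that choice.

Redirecting $f(x)$ to the zero of $\phi_x$ adds at most one cycle, and adds none if $x$ lies on a cycle. Hence every minimizer satisfies
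\begin{equation}\label{eq:min}
\phi_x(f(x))\le\theta\ \text{ for all }x,\qquad\phi_x(f(x))=0\ \text{ on cycles}.
\end{equation}

\begin{lemma}\label{lem:select}
Let $N_n\to\infty$ with $n^{-1}\log N_n\to\theta$. For each $n$, consider $N_n$ steps of a process on $S$ started at $x_0$. Write $p$ for the conditional law of a move, given the past.

\emph{(a)} Fix a choice, a minimizer $f$ and $\eta>0$. Suppose that every move from any $x$ satisfies
\begin{equation}\label{eq:favor}
p(y)\le p(f(x))\,e^{-n(\phi_x(y)-\phi_x(f(x))+\eta)}\qquad(y\ne f(x)).
\end{equation}
Then the expected empirical distribution of the process tends to the uniform law on the cycle of $f$ reached from $x_0$.

\emph{(b)} Each menu has an $\eta>0$ with the following property. Suppose that at each step the process picks an offered pair $(\phi,g)$, pays $g$, and moves with a law satisfying
\begin{equation}\label{eq:fit}
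p(y)\le e^{-n(\phi(y)-\eta)}\ \text{ for all }y,\qquad p(y)\ge e^{-n(\phi(y)+\eta)}\ \text{ if }\phi(y)\le\theta .
\end{equation}
Then the lower limit of the expected payment per step is at least the value of the menu at $x_0$.
\end{lemma}

\begin{proof}
Consider a Markov chain on $S$ with matrix $P$ and cost $g$. Its normalized discounted cost solves $(I-\alpha P)w=(1-\alpha)g$. Let $P_f$ and $w_f$ be the matrix and the discounted cost of a deterministic map $f$. Both determinants in Cramer's rule are multilinear in their rows, and $\det(I-\alpha P_f)=\prod_C(1-\alpha^{|C|})$, where $C$ runs over the cycles of $f$. Therefore
\begin{equation}\label{eq:det}
w=\frac{\sum_f\pi_fw_f}{\sum_f\pi_f},\qquad\pi_f=\prod_xP(x,f(x))\prod_C(1-\alpha^{|C|}).
\end{equation}
Take $\alpha=bN_n/(1+bN_n)$ with $b>0$ fixed. Each factor $1-\alpha^{|C|}$ is $e^{-n\theta+o(n)}$, and $w_f(x)$ tends to the mean of $g$ over the cycle reached from $x$.

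(a) Fix $g:S\to[0,1]$, and let a controller choose any laws satisfying \eqref{eq:favor}. Under every stationary policy, $\pi_{f'}/\pi_f\le e^{-n\eta+o(n)}$ for $f'\ne f$. By \eqref{eq:det} and Theorem~\ref{thm:bellman}, the optimal discounted costs tend to the cycle means. By Lemma~\ref{lem:tauber}, so do the optimal costs per step. Applying this to $g$ and to $1-g$ proves (a).

(b) Let a controller choose both the pair and a law satisfying \eqref{eq:fit}. Under a stationary policy, $\pi_f\le e^{-n(E(f)-|S|\eta)+o(n)}$ for every $f$. For minimizers, \eqref{eq:min} also gives $\pi_f\ge e^{-n(E(f)+|S|\eta)+o(n)}$. Take $2|S|\eta$ smaller than all positive differences of energies and all positive entries of the profiles. Then only minimizers contribute to \eqref{eq:det} in the limit, so the lower limit of the optimal discounted cost is at least the value.

For the reverse bound at a given state, take a choice and a minimizer $f$ attaining the value there. Off the zero of $\phi_x$, let $P(x,y)=e^{-n(\phi_x(y)-\eta)}$ if $y=f(x)$, and $P(x,y)=e^{-n(\phi_x(y)+\eta)}$ otherwise. Put the remaining mass on the zero. For large $n$ this satisfies \eqref{eq:fit}, and it satisfies \eqref{eq:favor} with $\eta/2$. Thus the optimal discounted costs converge to the value, at every state and for every $b$. Lemma~\ref{lem:tauber} completes the proof.
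\end{proof}

We now derive menus from the finite model. The \emph{action} of a flux $v\in\cV^{\cL}$ under $\nu$ is $\tau\sum_\ell h_{\nu_\ell}(v_\ell)$. Let $I(x,\nu,y)$ be the least action of a flux leading from $x$ to $y$, or $\infty$ if there is none. For quitting, $I$ is $0$ at $y=\dagger$ and $\infty$ elsewhere. A \emph{decision rule} $\sigma$ at step $i$ prescribes, at each state, an available vector or quitting. It transforms a profile $\phi$ into the profile
\[
\phi'(y)=\min\Big\{\theta+1,\ \min_x\,[\phi(x)+I(x,\sigma(x),y)]\Big\}.
\]
Its \emph{price} is the cost of $\sigma$ at the zero of $\phi$. We use only profiles whose entries below $\theta+1$ are finite sums of numbers $\tau h_\nu(v)$, with $\nu\in\cR$ and $v\in\cV$. They form a finite set $\cE$.

For $\phi,\phi'\in\cE$, let $Q_{i,j}(\phi,\phi')$ be the least total price of transforming $\phi$ into $\phi'$ during steps $i,\dots,j-1$, or $\infty$ if this is impossible. Then $Q_{i,k}$ is the min-plus product of $Q_{i,j}$ and $Q_{j,k}$. The \emph{support} of a matrix is the set of positions of its finite entries. Supports compose as relations, and norms of matrices are maxima over the support.

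Let $\phi^x$ equal $0$ at $x$ and $\theta+1$ elsewhere. Suppose that $\bar Q$ has the support of some $Q_{i,j}$ and that its finite entries lie in $[0,1]$. It defines the menu that offers at $x$ the pairs $(\phi,\bar Q(\phi^x,\phi))$ with finite second entry. We write $\val_\theta(\bar Q)$ for the value of this menu at $z$.

The next lemma uses nothing about the costs except that their finite values lie in $[0,1]$. It therefore also applies when the arrays $g_i^r$ are rearranged or repeated.

\begin{lemma}\label{lem:blocks}
Let $0=j_0<j_1<\cdots$ have bounded gaps, with $j_k/k\to L$. Suppose that every $Q_{j_k,j_{k+1}}$ has the support of $\bar Q$, and that
\begin{equation}\label{eq:hom}
\limsup_{N\to\infty}\frac1N\sum_{k<N}\big\|Q_{j_k,j_{k+1}}/L-\bar Q\big\|\le\e .
\end{equation}
If $T_n\to\infty$ and $n^{-1}\log T_n\to\theta$, then
\[
\liminf W_n(T_n)/T_n\ge\val_\theta(\bar Q)-\e,\qquad\limsup\widetilde W_n(T_n)/T_n\le\val_\theta(\bar Q)+\e .
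\]
\end{lemma}

\begin{proof}
The horizon contains $N_n\sim T_n/(\tau L)$ complete blocks $[j_k,j_{k+1})$. The number of flux sequences in a block is bounded. Uniformly over blocks, each has probability $(1+o(1))e^{-na}$, where $a$ is its total action, including any tilts. In particular, the expected cost of a block is that of its zero-action path, up to $o(1)$.

An optimal policy for $W_n$ is a sequence of decision rules. In a block entered at $x$, these rules transform $\phi^x$ into some $\phi$. For large $n$, the law of the final state satisfies \eqref{eq:fit}, and the expected cost is at least $Q_{j_k,j_{k+1}}(\phi^x,\phi)-o(1)$. Lemma~\ref{lem:select}(b) and \eqref{eq:hom} give the first bound.

For the second, take a choice $(\phi_x,g_x)$ and a minimizer $f$ attaining $\val_\theta(\bar Q)$. In a block entered at $x$, use rules that transform $\phi^x$ into $\phi_x$ at least price. By \eqref{eq:min}, some flux sequence $(v_{i,\ell})$ leads to $f(x)$ with action exactly $\phi_x(f(x))$. As long as the previous steps have followed this sequence, tilt each flux by $0$ at $\nu_\ell$, by $-\chi_0$ at $v_{i,\ell}$ if $v_{i,\ell}\ne\nu_\ell$, and by $+\chi_0$ elsewhere. After a deviation, do not tilt.

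The tilts change the action of any other sequence by at least $\tau\chi_0$ more than that of the chosen one. Hence \eqref{eq:favor} holds for large $n$ with $\eta=\tau\chi_0/2$. Lemma~\ref{lem:select}(a) and \eqref{eq:hom} give the second bound.
\end{proof}

\subsection{Optimal Control Results}
Let $\rho(t,t')$ be the uniform distance between the translates of $(\beta,c_1)$ in time by $t$ and by $t'$. This is a translation-invariant pseudometric on $\R$. The data are \emph{almost periodic} if $\R$ is totally bounded under $\rho$. Periodic and quasi-periodic data are examples. We can now state the main result.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:stoch}, suppose that the data are almost periodic.

\emph{(a)} For every $\theta\ge0$ there is a nonincreasing function $r\mapsto\Gamma^r(\theta)$ on $(0,\bar r)$ such that, at each of its continuity points,
\[
\lim_{n\to\infty}\frac{J_n^r(T_n)}{T_n}=\Gamma^r(\theta)\qquad\text{whenever }T_n\to\infty\text{ and }\frac{\log T_n}n\to\theta .
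\]

\emph{(b)} For all but countably many $r\in(0,\bar r)$, we have $J^r(T)/T\to\Gamma^r(0)$ as $T\to\infty$, and
\[
\lim_{n\to\infty}\ \sup_{0\le T\le T_n}\frac{|J_n^r(T)-J^r(T)|}{1+T}=0\qquad\text{whenever }\log T_n=o(n).
\]

\emph{(c)} Suppose that the data have period one. Let $r$ and $T_n$ be as in \emph{(a)}, and let $\e>0$. For every fine mesh that resolves $\theta+1$, the matrix of one period with margin $r$ satisfies
\[
\big|\Gamma^r(\theta)-\val_\theta(\tau Q_{0,1/\tau})\big|\le\e .
\]
Moreover, \eqref{eq:ode} has an $r$-admissible periodic solution $Z^*$ of integer period, not necessarily through $z$, whose mean cost is within $\e$ of $\Gamma^r(\theta)$. There are $r$-admissible policies, of cost at most $(\Gamma^r(\theta)+\e)T_n$ for large $n$, under which the expected fraction of $[0,T_n]$ with $\min_{j\in\Z}|Z_n(t)-Z^*(t+j)|>\e$ tends to zero.
\end{theorem}

\begin{proof}
(a) Let $\Gamma^r$ and $\underline\Gamma^r$ be the largest and smallest limit points of $J_n^r(T)/T$ as $n,T\to\infty$ with $n^{-1}\log T\to\theta$. Both are nonincreasing in $r$. We shall prove that
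\begin{equation}\label{eq:key}
\Gamma^{r+8\e}\le\underline\Gamma^r+10\e\qquad(r+8\e<\bar r),
\end{equation}
which gives (a) on letting $\e\to0$. Fix a mesh for which Theorem~\ref{thm:red} holds with $\theta+1$ and $\e$. We replace the data by nearby data to which Lemma~\ref{lem:blocks} applies.

\emph{Step 1: a recurrent coding.} For each $\eta>0$, the integers $j$ with $\rho(j\tau,0)<\eta$ have bounded gaps. Indeed, there is a finite set of integers $k$ such that every integer $j$ satisfies $\rho((j-k)\tau,0)=\rho(j\tau,k\tau)<\eta$ for one of them.

Cover $\tau\Z$ by finitely many $\rho$-balls with centers in $\tau\Z$. Choose their radius less than $\e$ and different from all the distances $\rho(i\tau,j\tau)$. Let $s_i\tau$ be the center of the first ball containing $i\tau$. By the choice of radius, any finite piece of $(s_i)_{i\in\Z}$ is reproduced by every shift $j$ with $\rho(j\tau,0)$ small enough. Thus $(s_i)$ is uniformly recurrent: each of its finite words recurs with bounded gaps.

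Attach to a symbol $s$ the cost array $g_s^{r+4\e}$ and its one-step matrix. Apply Lemma~\ref{lem:words} to the supports of these matrices. It cuts $(s_i)_{i\ge0}$ at times $0=i_0<i_1<\cdots$ into words of bounded length, whose matrices all have the same idempotent support. We denote this relation by $\rightsquigarrow$. The lemma also gives $s_{i_k}=s_0$, so $\rho(i_k\tau,0)\le2\e$.

Regard the words as letters of a finite alphabet. The closure of the shift orbit of our sequence of words is compact, and so carries an ergodic invariant probability measure. Every point of this closure spells a sequence of symbols $(s'_i)_{i\ge0}$ with
\begin{equation}\label{eq:close}
\rho(i\tau,s'_i\tau)\le3\e\qquad\text{for all }i\ge0,
\end{equation}
because each shifted sequence $(s_{i_k+i})_{i\ge0}$ has this property.

\emph{Step 2: averaging the prices.} Draw a sequence of words from the ergodic measure. Let $R_{k,l}$ be the matrix of words $k,\dots,l-1$. If $\phi\rightsquigarrow\phi$, then $R_{k,l}(\phi,\phi)$ is finite and subadditive. By Theorem~\ref{thm:kingman}, $R_{0,m}(\phi,\phi)/m$ tends almost surely to a constant $q(\phi)$. Subadditivity then gives, uniformly in $0\le k<l\le m$,
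\[
R_{k,l}(\phi,\phi)\ge R_{0,l}(\phi,\phi)-R_{0,k}(\phi,\phi)\ge(l-k)q(\phi)-o(m).
\]
We claim that, whenever $\phi'\rightsquigarrow\phi''$, almost surely
\[
R_{0,m}(\phi',\phi'')/m\longrightarrow\min\{q(\phi):\phi'\rightsquigarrow\phi\rightsquigarrow\phi\rightsquigarrow\phi''\}.
\]
For the lower bound, split a path at its last visit to its initial profile, take one further word, and repeat. This leaves at most $|\cE|$ closed loops and $|\cE|$ single words, and the preceding estimate applies to each loop. For the upper bound, use the first word to reach a minimizing $\phi$, the last word to reach $\phi''$, and an optimal loop in between.

Let $\bar L$ be the mean length of a word, and let $\bar Q=\lim R_{0,m}/(m\bar L)$. By bounded convergence, $\ex\|R_{0,m}/(m\bar L)-\bar Q\|<\e$ for some $m$. Group the words into blocks of $m$. By Birkhoff's theorem, the average of the corresponding errors over blocks converges almost surely, to a limit with expectation less than $\e$. The average block length converges almost surely to $L=m\bar L$. We can therefore fix a sample $(s'_i)$ that satisfies the hypotheses of Lemma~\ref{lem:blocks}.

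\emph{Step 3: comparison.} By \eqref{eq:close},
\[
g^{r+4\e}_{s'_i}\le g_i^{r+\e}+3\e,\qquad g_i^{r+7\e}\le g^{r+4\e}_{s'_i}+3\e .
\]
Combine the first of these with the first bounds of Theorem~\ref{thm:red} and Lemma~\ref{lem:blocks}, which hold along subsequences as well. We obtain $\val_\theta(\bar Q)\le\underline\Gamma^r+5\e$. The three second bounds give $\Gamma^{r+8\e}\le\val_\theta(\bar Q)+5\e$. This proves \eqref{eq:key}.

(b) Exclude the countably many discontinuities in $r$ of $\Gamma^r(0)$ and of $J^r(T)$ for rational $T$. For $r_1<r_2$ and fixed $T$, Theorem~\ref{thm:sub} gives
\[
J^{r_2}(T)\le\liminf_nJ_n^{r_1}(T),\qquad\limsup_nJ_n^{r_2}(T)\le J^{r_1}(T).
\]
Hence $J_n^r(T)\to J^r(T)$ for rational $T$. By Jensen's inequality, all the stochastic values have the modulus of continuity $\varpi(s)=s+\omega(B\bar\lambda s)$ in $T$. Passing through an intermediate margin, we get $J^{r_2}(T)\le J^{r_1}(T')+\varpi(|T-T'|)$ for all $T,T'$. For rational $T'$, it follows that $|J^r(T)-J^r(T')|\le\varpi(|T-T'|)$. Thus $J_n^r\to J^r$ uniformly on bounded intervals.

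Given horizons $T^{(k)}\to\infty$, choose $n_k$ so large that $\log T^{(k)}=o(n_k)$ and $|J^r_{n_k}(T^{(k)})-J^r(T^{(k)})|\le1$. Part (a) then shows that $J^r(T)/T\to\Gamma^r(0)$. So along subexponential horizons tending to infinity, both costs per unit time tend to $\Gamma^r(0)$. Every sequence of horizons has a subsequence that is bounded or tends to infinity, and (b) follows.

(c) Let $\eta>0$. Apply Lemma~\ref{lem:blocks} with the periods as blocks, $\bar Q=\tau Q_{0,1/\tau}$ and no error. With Theorem~\ref{thm:red}, this gives on fine meshes
\[
\Gamma^{r+\eta}(\theta)-\eta\le\val_\theta(\tau Q_{0,1/\tau})\le\Gamma^{r-\eta}(\theta)+\eta .
\]
Continuity at $r$ proves the first assertion.

For the second, use the finite model with margin $r-\eta$. Its value lies between $\Gamma^r(\theta)-\eta$ and $\Gamma^{r-2\eta}(\theta)+\eta$. This is less than $1$ for small $\eta$, so an optimal cycle avoids $\dagger$. By \eqref{eq:min}, the cycle is traversed with zero action, that is, with every flux equal to its rate. Linear interpolation gives a periodic solution $Z^*$ of \eqref{eq:ode}. On a fine mesh it is $r$-admissible, and its mean cost is within $\eta$ of the value.

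Take the tilted policy from Lemma~\ref{lem:blocks}, and implement it as in the proof of Theorem~\ref{thm:red}. By Lemma~\ref{lem:select}(a), all but a vanishing expected fraction of the periods start on the cycle and follow its zero-action path. During those periods, in the absence of overflow, $Z_n$ is within $4B\kappa$ of an integer translate of $Z^*$. Taking $\eta$ and $\kappa$ small completes the proof.
\end{proof}

When the states communicate, the exponential scales also determine the infinite-horizon problem.

\begin{corollary}
Suppose that the data are almost periodic and that, for some $C_0$ and all $n$, any point of $\Omega_n$ can be reached from any other by at most $C_0n$ unblocked jumps. Then, for all but countably many $r\in(0,\bar r)$, the optimal long-run average cost $\inf\limsup_TT^{-1}\ex\int_0^Tc_1\,dt$ converges as $n\to\infty$. Its limit is $\Gamma^r(\theta)$ for every sufficiently large integer $\theta$.
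\end{corollary}

\begin{proof}
Exclude the discontinuities of $\Gamma^r(\theta)$ for all integers $\theta$. Use the rates $\beta_\ell+r$ on unblocked jumps. A prescribed path of $j\le C_0n$ jumps is then followed in unit time with probability at least $e^{-n|\cL|\bar\lambda}(nr)^j/j!$. This is at least $p=e^{-\theta_0n}$, for some $\theta_0=\theta_0(r)$. Adding a unit of time before an interval changes the oscillation $s$ of its optimal running cost, over initial states, to at most $1+(1-p)s$. So this oscillation never exceeds $1/p$.

Fix an integer $\theta>\theta_0$. Cut $[0,\infty)$ at times $t$ with $\rho(t,0)\le\e$, spaced $e^{\theta n}+O(1)$ apart. On a piece of length $T$, the optimal running cost from any state lies between
\[
J_n^{r+\e}(T)-\e T-1/p-1\qquad\text{and}\qquad J_n^{r-\e}(T)+\e T+1/p .
\]
Sum over the pieces and let $n\to\infty$. Then let $\e\to0$, keeping $r\pm\e$ among the continuity points.
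\end{proof}

\subsection{Special Cases and Sharpness}
In both examples $\Omega=[0,1]$, $U$ is a point, $c_2=0$, and the data are Lipschitz and independent of time.

\emph{Population growth.} Fix any $r_0\ge0$. Take $\cL=\{1\}$, $z=1/4$ and
\[
\beta_1(x)=\min\{r_0+|x-\tfrac12|,\ 4(r_0+1)(1-x)\},\qquad c_1=\min\{(x-\tfrac12)^+,\tfrac14\}.
\]
With margin $r_0$, the least admissible rate on $[0,3/4]$ is $|x-1/2|$. For large even $n$, the population can be stopped at $1/2$, so $J_n^{r_0}(T)=0$. For odd $n$, every policy reaches $[3/4,1]$ in mean time at most $\sum_{k=0}^n|k-n/2|^{-1}=O(\log n)$. If $T_n/\log n\to\infty$, then $J_n^{r_0}(T_n)/T_n$ has the two limit points $0$ and $1/4$. Thus Theorem~\ref{thm:main} fails at $r=0$, and any prescribed positive margin is exceptional for some model.

\emph{Viral propagation.} Let $x$ be the infected fraction in the epidemic model of \cite{LSW}. Take $\beta_1=ax(1-x)$, $\beta_{-1}=x$ and $c_1=x/2$, with $a>1$ and $0<r<(a-1)^2/(8a)$. The least infection rate is $b(x)=(ax(1-x)-r)^+$, and the largest cure rate is $x+r$. Their difference is positive between the roots $x_-<x_+$ of $(a-1)x-ax^2=2r$. From $z=x_+$, no admissible trajectory falls below $x_+$, and the constant trajectory is admissible. Hence $J^r(T)=x_+T/2$.

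In the stochastic system, use these extreme rates until extinction and zero rates afterwards. Since $b(x)/(x+r)\le a$, the mean extinction time of this birth and death chain is at most
\[
\sum_{1\le i\le j\le n}\frac1{j+nr}\prod_{k=i}^{j-1}\frac{b(k/n)}{k/n+r}\le\frac nr\,a^n .
\]
So $\Gamma^r(\theta)=0$ for $\theta>\log a$, on a whole interval of margins. As $a$ can be arbitrarily close to $1$, the range in Theorem~\ref{thm:main}(b) cannot be extended to $e^{\theta n}$ for any $\theta>0$.

\section{Conclusion}
For almost periodic data and a nonexceptional positive margin, the mean-field approximation of the optimal cost remains valid, per unit time, on all subexponential horizons. On each exponential scale a limit still exists outside a countable set of margins, and for periodic data it is described by the energy \eqref{eq:energy}. We have not obtained a rate of convergence on exponential scales. Nor do our proofs cover margins on per capita rates alone, which vanish at the boundary.

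\appendix
\section{Technical Lemmas}\label{app:A}

\begin{lemma}\label{lem:track}
Let $Y$ be a counting process with intensity $n\lambda$, let $0\le b\le\bar\lambda$ be predictable, and suppose that $D(t)=Y(t)/n-\int_0^t(\lambda+bD)\,ds$. Let $0<\eta\le1$, and suppose that $\lambda\le2b$ until $|D|$ first reaches $\eta$. Then
\[
\pr\Big(\sup_{t\le T}|D(t)|\ge\eta\Big)\le2(1+\bar\lambda T)e^{-n\eta^2/8}.
\]
\end{lemma}

\begin{proof}
Let $k=\pm n\eta/4$. We use $e^s-1-s\le s^2$ for $|s|\le1$, and $e^y(c-y)\le e^c$. Before the exit time, the drift of $e^{kD}$ is
\[
e^{kD}\big[n\lambda(e^{k/n}-1-k/n)-kbD\big]\le be^{kD}(2k^2/n-kD)\le\bar\lambda e^{n\eta^2/8}.
\]
At the exit time, $e^{kD}\ge e^{n\eta^2/4}$ for one of the two signs. Optional stopping gives the bound.
\end{proof}

\begin{lemma}\label{lem:order}
For each $\delta$ there are $\zeta,\chi_0>0$, with $\delta/\zeta$ an integer, such that the following holds for every mesh with this $\delta$, uniformly over tilts: $\pr(G_\nu=\nu)\to1$, and \eqref{eq:order} holds for large $n$.
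\end{lemma}

\begin{proof}
The case $\nu=0$ is trivial, so let $0<\nu<\nu'$. The function $h_\nu-h_{\nu'}$ is affine and increasing, negative at $\nu$ and positive at $\nu'$. The derivative of $h_{\nu'}$ grows only logarithmically at infinity. Hence we can choose $\zeta\le\delta/4$ dividing $\delta$, and $\chi_0>0$, such that for all the finitely many pairs,
\begin{align}
h_\nu(v)&>h_{\nu'}(v+\zeta)+\chi_0&&\text{if }v\ge\nu'-\zeta,\label{eq:hi}\\
h_{\nu'}(w)&>h_\nu(v)+\chi_0&&\text{if }v,w\in[0,\nu+\zeta],\ |v-w|\le2\zeta.\label{eq:lo}
\end{align}
Decrease $\chi_0$ below $h_\nu(\nu\pm\zeta)$ for all positive $\nu\in\cR$. The tilted exponents are then positive off $\nu$, so the normalizing constants tend to $1$. We compare tails using Theorem~\ref{thm:cramer}.

The first inequality in \eqref{eq:order} requires $\pr(G_\nu\ge v)\le\pr(P_{\nu'}\ge v+\zeta)$ for $0<v\in\cV$. For $v\ge\nu'-\zeta$, this follows from \eqref{eq:hi}. For $\nu<v<\nu'-\zeta$, the two sides tend to $0$ and $1$. For $v\le\nu$, \eqref{eq:lo} gives $\pr(P_{\nu'}<v+\zeta)\le\pr(G_\nu=v-\zeta)$, which suffices.

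The second requires $\pr(P_\nu>v)\le\pr(G_{\nu'}>v)$ for $v\in\cV$ with $v<\bar v$. For $v\ge\nu'$, \eqref{eq:hi} gives $\pr(P_\nu>v)\le\pr(G_{\nu'}=v+\zeta)$. For $\nu<v<\nu'$, the two sides tend to $0$ and $1$. For $v\le\nu$, \eqref{eq:lo} gives $\pr(G_{\nu'}\le v)\le\pr(P_\nu\le v)$.
\end{proof}

The next lemma adapts the argument of \cite{Zil} to a sequence of operators.

\begin{lemma}\label{lem:tauber}
Let $\Psi_n$ be the one-step Bellman operators of decision processes on $S$ with costs in $[0,1]$. Let $w_n^K$ be the normalized optimal cost with discount factor $K/(K+1)$, so that $\Psi_n(Kw_n^K)=(K+1)w_n^K$. If $N_n\to\infty$ and $w_n^{bN_n}\to w$ for every $b>0$, then $\Psi_n^{N_n}(0)/N_n\to w$.
\end{lemma}

\begin{proof}
Drop the index $n$. The operator $\Psi$ is nonexpansive, and $\|\Psi(cf)-c\Psi f\|\le|1-c|$ for $c\ge0$. Taking $c=j/K$ gives
\[
\|\Psi(jw^K)-(j+1)w^K\|\le2|1-j/K|.
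\]
Fix $m$ and put $k_i=\lfloor iN/m\rfloor$. Use $K=iN/m$ for $k_{i-1}\le j<k_i$, where $|1-j/K|\le1/i+m/N$. Summing over $j$ and replacing $w^K$ by $w$, we get
\[
\|\Psi^{k_i-k_{i-1}}(k_{i-1}w)-k_iw\|\le2N/(mi)+o(N).
\]
Hence $\limsup\|\Psi^N(0)/N-w\|\le2m^{-1}\sum_{i\le m}1/i$. Now let $m\to\infty$.
\end{proof}

\begin{lemma}\label{lem:words}
Let $(s_i)_{i\in\Z}$ be uniformly recurrent, and attach to each symbol an element of a finite monoid $M$. Let $m_{i,j}$ be the product attached to $s_i\cdots s_{j-1}$. There are an idempotent $E$ and times $0=i_0<i_1<\cdots$ with bounded gaps such that $s_{i_k}=s_0$ and $m_{i_k,i_{k+1}}=E$ for all $k$.
\end{lemma}

\begin{proof}
Choose a word of the sequence whose product generates a two-sided ideal of least cardinality. For some $R$, every word of length at least $R$ contains it, and so generates the same ideal. Call $j$ a \emph{marker} if $s_{j+i}=s_i$ for $-R\le i<R$. For markers $i\le j-R$, the product $m_{i,j}$ has left factor $m_{0,R}$ and right factor $m_{-R,0}$. By Theorem~\ref{thm:green}, all these products lie in one $\mathcal H$-class. This class is a group, since $m_{i,j}m_{j,k}=m_{i,k}$. Let $E$ be its identity.

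Put $\gamma(0)=E$ and $\gamma(j)=m_{0,j}$ for markers $j\ge R$. Let $F$ be the set of values of $\gamma$, and choose $L$ so that all are attained with $j\le L$. Suppose that the word on $[-R,L+R)$ recurs with a shift $i\ge R$. Then $\gamma(i+j)=\gamma(i)\gamma(j)$ for all $j\le L$ in the domain of $\gamma$. Thus $\gamma(i)F\subset F$, with equality because the two sets have the same size. So $\gamma(i+j)=E$ for some $j\le L$.

The markers with $\gamma=E$ therefore have bounded gaps. Starting from $0$, select some of them with gaps bounded and at least $R$. The products between consecutive selected markers equal $E$.
\end{proof}

\section{Classical Results}\label{app:B}

\begin{theorem}[Dynamic programming \cite{Bre,Put}]\label{thm:bellman}
We have $J_n^r(T)=V(0,z_n)$, where $V$ is the unique solution on $[0,T]\times\Omega_n$, continuously differentiable in $t$, of
\[
-\partial_tV=\min_{(u,\lambda)}\Big\{c_1+n\sum_\ell\lambda_\ell[V(t,x+\ell/n)-V(t,x)]\Big\},\qquad V(T,\cdot)=c_2 .
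\]
The minimum is over the admissible actions of the $n$th system. In discrete time, with finitely many states, compact action sets and continuous data, deterministic Markov policies are optimal on a finite horizon among all randomized history-dependent policies. For time-homogeneous discounted problems, a deterministic stationary policy is optimal at all states.
\end{theorem}

\begin{theorem}[Cram\'er and Chernoff \cite{DZ}]\label{thm:cramer}
Let $\nu>0$. The tails $\pr(P_\nu\ge v)$ for $v\ge\nu$, and $\pr(P_\nu\le v)$ for $0\le v\le\nu$, are at most $e^{-n\tau h_\nu(v)}$ and equal $e^{-n\tau h_\nu(v)+o(n)}$.
\end{theorem}

\begin{theorem}[Kingman \cite{Kin}]\label{thm:kingman}
Let $\vartheta$ be an ergodic probability-preserving map. Suppose that the nonnegative integrable variables $X_{k,l}=X_{0,l-k}\circ\vartheta^k$ satisfy $X_{0,l}\le X_{0,k}+X_{k,l}$. Then $X_{0,m}/m$ converges almost surely to a constant.
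\end{theorem}

\begin{theorem}[Green's relations \cite{Pin}]\label{thm:green}
Let $M$ be a finite monoid. If $MabM=MaM$, then $abM=aM$. If $MabM=MbM$, then $Mab=Mb$. An $\mathcal H$-class is a maximal set of elements that generate the same right ideal and the same left ideal. If it contains the product of two of its elements, it is a group.
\end{theorem}

\end{document}
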